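# Estimating Network-Specific Spillover Effects without Observing the Other Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** When treatments spill over through several networks, the usual estimator of the effect specific to one network is biased by unobserved networks that overlap it. Existing remedies ask researchers to posit the strength of the unobserved spillovers. We ask whether the experiment itself reveals the bias. Suppose each of $N$ units has $n$ observed ties, at most $c$ of which are also unobserved ties, and the effect specific to the observed network is common to all units. If the unobserved spillovers have a known sign, a single Bernoulli experiment recovers the whole dose–response curve exactly when $c<n$. One exclusive tie per unit is enough, and researchers need not know which tie it is. Without a known sign, the condition is $c<n/2$. For linear curves, we find the minimax error at every level of overlap. With a known sign, it is $N^{-1/(4c)}$ for $c\le n/2$ and $1/\log N$ for $n/2<c<n$. Without one, it is $N^{-1/(4c+2)}$ for $c<n/2$. No experimental design improves these rates. A minimum distance estimator attains them, and it converges at rate $N^{-1/2}$ under a rank condition. We also give a finite-sample sensitivity analysis for departures from a common effect.

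## 1 Introduction

Subjects in a network experiment are usually connected in more than one way. Some online friends also meet in person, and some financial advisers are also relatives. To learn which channel carries a treatment, Egami (2021) introduced the *average network-specific spillover effect* (ANSE), the effect of changing exposure in one network while holding exposure in the others fixed. He showed that randomization does not protect the usual estimator from unobserved networks. Treating a neighbor who belongs to two networks changes both exposures, and the estimator credits both changes to the network that was measured. He therefore developed sensitivity analyses in which researchers specify the overlap and the strength of the unobserved spillovers.

In this article, we ask whether this bias can instead be estimated from the experiment. There is a reason to think so. Two units with the same number of treated online friends may differ in whether those friends are also offline friends. The overlap therefore changes the shape of the outcome distribution as well as its mean, whereas a common effect of the observed network only translates the distribution.

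In Section 2, we make this observation precise. The outcome distributions at different exposures are translated mixtures of the same unknown components, with known hypergeometric weights. In Section 3, we determine exactly how much overlap can be tolerated. If the unobserved spillovers are monotone, all but one of each unit's ties may be shared. Otherwise, fewer than half may be shared. Both results allow an arbitrary dose–response curve, any number of unobserved networks, and unobserved spillovers that are nonlinear and differ across units.

In Section 4, we allow departures from a common effect and derive rates of convergence. For linear curves, the upper and lower bounds match in both the sample size and the size of the departure. Section 5 illustrates the results for surveys that record five friends.

This article builds on the design-based analysis of interference (Hudgens and Halloran 2008; Aronow and Samii 2017). The closest work is Egami (2021). Later work bounds the bias from a misspecified network (Weinstein and Nevo 2023) and derives sharp bounds under a misspecified exposure mapping (Schröder et al. 2026). These bounds do not assume a common effect, and they do not shrink to a point as the sample grows. Other methods tolerate unknown networks but target direct or total effects (Choi 2017; Sävje, Aronow, and Hudgens 2021; Yu et al. 2022). Choi's method also uses monotonicity. An et al. (2026) separate the influence of several layers that are all measured. To our knowledge, neither exact identification thresholds nor minimax rates have been published for the ANSE with an unobserved network.

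Several ideas come from outside this literature. Identification from variances or higher moments goes back to Reiersøl (1950) and, for peer effects, Graham (2008). The threshold of one half resembles the majority rule for invalid instruments (Kang et al. 2016), where the invalid set is the same for all subjects. Henry, Kitamura, and Salanié (2014) study mixtures whose weights vary with a covariate. Kitamura and Laage (2018) identify translated mixtures from moment generating functions at large arguments, a device we also use. Heinrich and Kahn (2018) obtain the rate $N^{-1/(4c+2)}$, together with pointwise root-$N$ rates, for minimum distance estimation of a parametric mixture with $c+1$ components. Our components are nonparametric, and our target is a translation.

## 2 Spillover Effects in Overlapping Networks

### 2.1 The Setup

Treatments $T_j\in\{0,1\}$ are assigned independently, with probability $p\in(0,1)$, to a finite set of individuals. Outcomes are recorded for $N$ of them, called units. Networks and potential outcomes are fixed, so the assignment is the only source of randomness. Ties may be directed, and nobody is their own neighbor.

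Each unit $i$ has a set $\mathcal N_i^{\mathcal G}$ of $n\ge2$ neighbors in the observed network, and nobody is an observed neighbor of more than $\Delta$ units. If degrees vary, the results apply to the units of each degree. Let $K_i$ be the number of treated observed neighbors and let $G_i=K_i/n$.

Let $\mathcal N_i^{\mathcal U}$ be the union of unit $i$'s neighborhoods in the unobserved networks, and let $U_i$ be the vector of treated proportions in those networks. Following Egami (2021), we assume stratified interference, so that $Y_i=Y_i(T_i,G_i,U_i)$. We fix the unit's own treatment at $d$ throughout.

**Assumption 1 (Bounded Overlap).** For an integer $1\le c\le n$ and a number $m\ge c$,
$$|\mathcal N_i^{\mathcal G}\cap\mathcal N_i^{\mathcal U}|\le c\ \text{ for all } i,\qquad \frac1N\sum_{i=1}^N|\mathcal N_i^{\mathcal U}|\le m .$$

For example, each user of an online platform meets at most $c$ of their online friends in person. Only the average number of offline contacts is bounded, so a single person may influence everyone.

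**Assumption 2 (Approximately Common Effect).** For some $\varepsilon\in[0,1]$,
$$Y_i(d,k/n,u)=\theta_k+r_i(u)+e_i(k,u),\qquad \frac1N\sum_{i=1}^N\max_{k,u}|e_i(k,u)|\le\varepsilon,$$
where $\theta_0=0$, $|\theta_k|\le1$, and $|r_i(u)|\le1$.

We call $\theta$ the *curve*, and we call it *linear* if $\theta_k=\gamma k/n$. The function $r_i$ contains the unit's baseline outcome and its response to the unobserved networks. The term $e_i$ contains heterogeneity in the effect of the observed network and interactions between networks. With bounded errors and after rescaling, the model $Y_i=\alpha+\beta T_i+\gamma G_i+\lambda U_i+\epsilon_i$ that Egami uses to illustrate the bias has $\varepsilon=0$.

**Assumption 3 (Monotone Unobserved Spillovers).** Each $r_i(u)$ is nondecreasing in every coordinate of $u$.

For example, informing an offline friend never lowers the outcome. The opposite sign is handled by negating outcomes. The *unrestricted model* consists of Assumptions 1 and 2. The *monotone model* adds Assumption 3. Neither restricts the sign or shape of $\theta$.

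### 2.2 Causal Quantity of Interest

For $g^H=k^H/n>g^L=k^L/n$, the ANSE is
$$\tau=\frac1N\sum_{i=1}^N\sum_u\{Y_i(d,g^H,u)-Y_i(d,g^L,u)\}\Pr(U_i=u\mid T_i=d,G_i=g^L).$$
Appendix A discusses support conditions. Assumption 2 gives
$$|\tau-(\theta_{k^H}-\theta_{k^L})|\le2\varepsilon. \tag{1}$$

**Definition 1 (Minimax Error).** For a given observed network,
$$R_N=\inf_{\hat\tau}\,\sup\,\mathbb E|\hat\tau-\tau|.$$
The supremum is over all unobserved networks and potential outcomes in the model. An estimator may use the observed network, all treatments, and the $N$ outcomes.

Unless stated otherwise, $C$ and the constants implied by $\asymp$ depend only on $(n,p,\Delta,m)$. We write
$$\eta_N=N^{-1/2}+\varepsilon,\qquad \Lambda(\eta)=1/\log(2+1/\eta).$$

### 2.3 Estimation

Let $p_k=\Pr(T_i=d,K_i=k)$. We estimate the outcome distribution at each exposure by inverse probability weighting:
$$\widehat F_k(y)=\frac1{Np_k}\sum_{i=1}^N\mathbf 1\{T_i=d,\ K_i=k,\ Y_i\le y\}.$$
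When $k$ of the $n$ neighbors are treated, a given set of $c$ neighbors contains $h$ treated members with probability
$$b_h(k)=\binom kh\binom{n-k}{c-h}\Big/\binom nc .$$

Let $\mathcal V$ be the set of tuples $\nu=(\nu_0,\dots,\nu_c)$ of probability measures on $[-1,1]$. In the monotone model, we also require their distribution functions to satisfy $F_{\nu_0}\ge\dots\ge F_{\nu_c}$, and we call such a tuple *ordered*. Define
$$F_k^{\theta,\nu}(y)=\sum_{h=0}^c b_h(k)\,F_{\nu_h}(y-\theta_k),\qquad \|F-F'\|=\max_{0\le k\le n}\int_{-2}^2|F_k(y)-F'_k(y)|\,dy .$$

**Theorem 1 (Mixture Formula).** In either model, there is a tuple $\nu^*\in\mathcal V$, which may depend on the assignment, and a random variable $Z\ge0$ such that
$$\|\widehat F-F^{\theta,\nu^*}\|\le\varepsilon+Z,\qquad \mathbb E Z^2\le\sigma^2/N,$$
where $\sigma^2=16(\Delta+1)(n+1+m)\sum_k p_k^{-1}$.

Appendix B.1 contains the proof. Roughly, $\nu_h^*$ is the distribution of $r_i(U_i)$ across units when $h$ shared neighbors are treated. The theorem suggests the minimum distance estimator
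$$(\hat\theta,\hat\nu)\in\operatorname*{argmin}_{\theta,\ \nu\in\mathcal V}\|\widehat F-F^{\theta,\nu}\|,\qquad \hat\tau=\hat\theta_{k^H}-\hat\theta_{k^L}, \tag{2}$$
where $\theta$ ranges over the curves allowed by the model. A minimizer exists by weak compactness. The estimator uses $c$, but it does not use $m$ or $\varepsilon$.

## 3 Exact Identification Thresholds

Means alone cannot identify the curve. The weights $b_h$ span the polynomials of degree at most $c$, so unobserved networks can distort the mean outcome by such a polynomial. The full distributions contain more information.

**Theorem 2 (Tolerable Overlap).** Let $\varepsilon=0$ and let the curve be arbitrary. Suppose that

- $c<n$ in the monotone model, or
- $c<n/2$ in the unrestricted model.

Then estimator (2) satisfies $\sup\mathbb E|\hat\tau-\tau|\to0$ as $N\to\infty$. If the relevant condition fails, then $R_N\ge(g^H-g^L)/2$ for every $N$ and every experimental design, even for linear curves.

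Appendix B.3 contains the proof. The theorem has three implications.

First, Egami's own support condition for the ANSE implies $c<n/2$ (Appendix A). Whenever that condition holds, a common effect can be estimated consistently without any further bound on the overlap.

Second, the sign of the unobserved spillovers is valuable information. If half of the ties are shared, a positive effect through one half looks exactly like a positive effect through all ties combined with a negative effect through the other half. Assumption 3 excludes the second explanation, and it leaves no ambiguity until every tie is shared.

Third, when $c=1$ the bias has a closed form. Let $B$ be the mean of $\nu_1$ minus the mean of $\nu_0$, so that the difference in means has bias $B(g^H-g^L)$. In Egami's linear model, $B$ equals the product $\lambda\pi_{GU}$ of his two sensitivity parameters. At exposure $g$, the outcome distribution is a translate of $(1-g)\nu_0+g\nu_1$, and every raw moment of this mixture is linear in $g$. Hence
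$$\text{variance}=-B^2g^2+\text{a linear function of }g,$$
$$\text{third central moment}=2B^3g^3+\text{a quadratic function of }g .$$
Three exposure levels reveal $B^2$, which suffices if the sign is known. Four levels reveal $B^3$.

These formulas are unstable only near $B=0$. To state the general version of this fact, let
$$\kappa(\nu)=\min_{\max_h|a_h|=1}\int_{-2}^2\Big|\sum_h a_hF_{\nu_h}(y)\Big|\,dy .$$
This quantity is positive exactly when $\nu_0,\dots,\nu_c$ are linearly independent.

**Theorem 3 (Root-$N$ Estimation under a Rank Condition).** Suppose the overlap condition of Theorem 2 holds, and let $\kappa_0>0$. If $\kappa(\nu^*)\ge\kappa_0$ for every assignment, then estimator (2) satisfies $\mathbb E|\hat\tau-\tau|\le C\eta_N$ for arbitrary curves. Here $C$ also depends on $\kappa_0$.

Appendix B.4 contains the proof. For example, let $r_i(u)=\alpha_i+\lambda u$ with $\lambda>0$ fixed, and let each unit have $m$ offline friends, of whom exactly $c$ are online friends. Then $\nu_h^*$ is $\nu_0^*$ translated by $\lambda h/m$. Such tuples are linearly independent and form a compact set, so $\kappa$ is bounded away from zero. The ANSE is then estimable at the usual rate even when $c=n-1$. The rank condition fails if $c$ overstates the overlap of every unit.

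## 4 Sensitivity Analysis

Researchers may doubt both the overlap bound and the common effect. For chosen values of $(c,m,\varepsilon)$, define
$$\mathcal C=\Big\{\theta':\ \min_{\nu\in\mathcal V}\|\widehat F-F^{\theta',\nu}\|\le\varepsilon+\frac{\sigma}{\sqrt{\alpha N}}\Big\}. \tag{3}$$
By Theorem 1 and Markov's inequality, $\mathcal C$ contains $\theta$ with probability at least $1-\alpha$ for every $N$. By (1), the range of $\theta'_{k^H}-\theta'_{k^L}$ over $\mathcal C$, widened by $2\varepsilon$ on each side, is a confidence interval for the ANSE. An empty set rejects the model at the chosen values.

We now study how informative this analysis is without the rank condition. Each upper bound in Theorems 3–5 also holds for the expected length of the interval, with a constant that depends on $\alpha$.

### 4.1 Parametric Curves

**Theorem 4 (Minimax Error for Linear Curves).** For linear curves, every $N$, and every $\varepsilon\in[0,1]$, the monotone model has
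$$R_N\asymp\begin{cases}\eta_N^{1/(2c)}, & c\le n/2,\\ \Lambda(\eta_N), & n/2<c<n,\\ 1,& c=n,\end{cases}$$
and the unrestricted model has
$$R_N\asymp\begin{cases}\eta_N^{1/(2c+1)}, & c<n/2,\\ 1,& c\ge n/2.\end{cases}$$
Estimator (2) attains these rates. The lower bounds hold for every observed network and every experimental design, and they need only one unobserved network.

Appendices B.5 and B.6 contain the proof. We note three consequences.

First, one half remains a boundary in the monotone model. Identification survives beyond it, but the worst-case rate changes from polynomial to logarithmic.

Second, the exponents measure how well the overlap can imitate a translation. A translation by $\beta k$ multiplies the moment generating function by $e^{s\beta k}$, while a change of mixture components multiplies it by a rational function of degree $c$ in $k$. Such a function can agree with the exponential up to an error of order $\beta^{2c+1}$. Monotonicity costs one order of agreement.

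Third, some restriction on heterogeneity is unavoidable. For fixed $\varepsilon>0$, the error does not vanish as $N$ grows, and the theorem gives the order of what remains.

### 4.2 Nonparametric Curves

**Theorem 5 (Rates for Arbitrary Curves).** For arbitrary curves, the following statements hold.

1. If $c\le n/3$, estimator (2) has $\mathbb E|\hat\tau-\tau|\le C\eta_N^{1/(3c)}$ in either model.
2. If $c<n/2$, it has $\mathbb E|\hat\tau-\tau|\le C\Lambda(\eta_N)$ in either model. In the unrestricted model with $n=5$, $c=2$, and $k^H+k^L\ne5$, this rate is minimax.
3. In the monotone model with $n/2<c<n$ and $k^H\le n-c$, we have $R_N\asymp\Lambda(\eta_N)$, and estimator (2) attains this rate.

The proof is also in Appendices B.5 and B.6. By Theorem 4, part 1 is sharp in the unrestricted model when $c=1$. Beyond this case and those named in parts 2 and 3, we do not determine the exact rate at which an identified arbitrary curve can be estimated.

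## 5 Illustration: Five Named Friends

In the experiment of Cai, de Janvry, and Sadoulet (2015), households named five friends. Egami's reanalysis compares one treated friend with none. The outcome there is binary, for which a common additive effect is not plausible, so we borrow only the degree and the contrast. Table 1 applies to a Bernoulli experiment with a continuous outcome, such as willingness to pay.

| Shared ties $c$ | Monotone, linear curve | Unrestricted, linear curve | Unrestricted, arbitrary curve |
|---|---|---|---|
| 1 | $N^{-1/4}$ | $N^{-1/6}$ | $N^{-1/6}$ |
| 2 | $N^{-1/8}$ | $N^{-1/10}$ | $1/\log N$ |
| 3 or 4 | $1/\log N$ | not identified | not identified |
| 5 | not identified | not identified | not identified |

*Table 1: Minimax Error with Five Observed Neighbors. Note: $\varepsilon=0$, $g^H=0.2$, and $g^L=0$. Under the rank condition, the error is $O(N^{-1/2})$ in every identified case.*

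For example, if at most two named friends are also relatives, the effect specific to friendship is identified without data on kinship. If the sign of spillovers among relatives is known, four of the five may be relatives.

## 6 Concluding Remarks

The overlap that biases a network-specific spillover effect also changes the shape of the outcome distribution. When the effect is common across units, this change can be used to remove the bias. We have determined exactly when this is possible and, for linear curves, how accurately it can be done.

Three limitations suggest further work. First, the worst-case rates are slow unless $c$ is small, so measuring the other networks remains valuable. Second, the constant in (3) is conservative, and we have not evaluated the method on data. Third, the exact rates for arbitrary curves remain partly open.

# Supplementary Appendix

## A Details of Setup

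**Support.** Egami (2021, Appendix A) requires $U_i$ to have the same conditional support at $g^H$ and $g^L$. Consider one unobserved network in which unit $i$ has $m_i$ neighbors, $c_i$ of them shared. Given $K_i=k$, the count $m_iU_i$ ranges over the integers from $\max(0,k-n+c_i)$ to $\min(k,c_i)+m_i-c_i$. The supports at $k^L<k^H$ agree exactly when $c_i\le\min(k^L,n-k^H)$. This bound is less than $n/2$.

We do not impose this condition, and we regard potential outcomes as defined for all pairs $(g,u)$. When $\varepsilon=0$ and $c<n$, this involves no extrapolation. Each increment $\theta_{k+1}-\theta_k$ is the effect of treating one more neighbor who is not shared.

**Weights.** For integers $0\le k\le n$, we have $b_h(k)>0$ exactly when $h\le k\le n-c+h$. Thus the matrix $(b_h(k))_{0\le h,k\le c}$ is triangular with a positive diagonal. It follows that $b_0,\dots,b_c$ form a basis of $\mathcal P_c$, the polynomials of degree at most $c$. Also, $\sum_hb_h(k)=1$ and $\sum_hh\,b_h(k)=ck/n$. We identify elements of $\mathcal P_c$ with their values on $\{0,\dots,n\}$.

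## B Proofs

### B.1 Proof of Theorem 1

Choose a set $D_i\subseteq\mathcal N_i^{\mathcal G}$ of size $c$ that contains all shared neighbors, and let $H_i=\sum_{j\in D_i}T_j$. Let $I_i=\{i\}\cup\mathcal N_i^{\mathcal G}$, and let $O_i$ be the vector of treatments outside $I_i$. Define
$$\nu_h^*=\frac1N\sum_i\operatorname{Law}\{r_i(U_i)\mid H_i=h,O_i\},\qquad \widetilde F_k(y)=\frac1N\sum_i\Pr(Y_i\le y\mid T_i=d,K_i=k,O_i).$$
Under Assumption 3, $\nu^*$ is ordered, because a uniform $h$-subset of $D_i$ can be coupled to lie inside a uniform $(h+1)$-subset.

Given $(T_i,K_i=k,O_i)$, the count $H_i$ has probabilities $b_h(k)$. Given also $H_i=h$, the treated members of $D_i$ form a uniform $h$-subset, whatever the value of $k$. The exposure $U_i$ depends only on this subset and on $O_i$. Hence $\widetilde F=F^{\theta,\nu^*}$ when all $e_i$ vanish. Moving an outcome by $e$ changes its indicator function by $|e|$ in $L^1$, so in general $\|\widetilde F-F^{\theta,\nu^*}\|\le\varepsilon$.

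Let $Z=\|\widehat F-\widetilde F\|$. For fixed $k$ and $y$, write $\widehat F_k(y)-\widetilde F_k(y)=N^{-1}\sum_i\xi_i$, term by term. Then $\mathbb E[\xi_i\mid O_i]=0$ and $\mathbb E\xi_i^2\le1/p_k$.

The variable $\xi_j$ depends only on treatments in $I_j\cup\mathcal N_j^{\mathcal U}$. If this set is disjoint from $I_i$, then $\xi_j$ is a function of $O_i$, so $\mathbb E\xi_i\xi_j=0$. Each individual lies in at most $\Delta+1$ of the sets $I_i$. Therefore at most $N(\Delta+1)(n+1+m)$ ordered pairs remain, and each contributes at most $1/p_k$. By the Cauchy–Schwarz inequality,
$$\mathbb EZ^2\le4\sum_k\int_{-2}^2\mathbb E\{\widehat F_k(y)-\widetilde F_k(y)\}^2\,dy\le\sigma^2/N.\qquad\square$$

### B.2 Lemma: Stability of the Mixture Formula

**Lemma 1.** Let $\nu,\nu'\in\mathcal V$, and suppose $\|F^{\theta,\nu}-F^{\theta',\nu'}\|\le\eta$ with $\eta>0$. Write $\delta=\theta-\theta'$ and $|\delta|=\max_k|\delta_k|$.

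(a) If $\delta$ is linear and $2c<n$, then $|\delta|\le C\eta^{1/(2c+1)}$.

(b) If $\delta$ is linear, both tuples are ordered, and $2c\le n$, then $|\delta|\le C\eta^{1/(2c)}$.

(c) If both tuples are ordered, then $|\delta_k|\le C\Lambda(\eta)$ for $k\le n-c$.

(d) If $2c<n$, then $|\delta|\le C\Lambda(\eta)$.

(e) If $3c\le n$, then $|\delta|\le C\eta^{1/(3c)}$.

**Proof.** Since $|\delta|\le2$, we may assume that $\eta$ is below a small constant. Let $\mu_k$ and $\mu'_k$ be the two laws at exposure $k$. Both are supported in $[-2,2]$, so integration by parts gives
$$\Big|\int\varphi\,d\mu_k-\int\varphi\,d\mu'_k\Big|\le\eta\sup_{[-2,2]}|\varphi'|. \tag{A1}$$
Define $P_s(k)=\sum_hb_h(k)\int e^{sy}d\nu_h(y)$, and define $Q_s$ from $\nu'$ in the same way. Both belong to $\mathcal P_c$. Take $\varphi(y)=e^{sy}$ in (A1). Both integrals are at least $e^{-2|s|}$, so
$$|s\delta_k+\log P_s(k)-\log Q_s(k)|\le|s|e^{4|s|}\eta. \tag{A2}$$
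The right side is at most $\sqrt\eta$ whenever $|s|\le S:=\frac1{10}\log(1/\eta)$.

*Parts (a) and (b).* Exchanging the two models if necessary, assume $\delta_1>0$. Let $z=e^{\delta_1}$, $t=z-1$, and $P=P_1$. By (A2), $z^kP(k)=Q_1(k)+O(\eta)$.

Let $\nabla$ be the forward difference in $k$, and let $W=(t+z\nabla)^{c+1}P\in\mathcal P_c$. Then $\nabla^{c+1}\{z^kP(k)\}=z^kW(k)$, while $\nabla^{c+1}Q_1=0$. Hence $W(k)=O(\eta)$ for $0\le k\le n-c-1$, and so
$$w_j:=\nabla^jW(0)=O(\eta)\quad\text{for }j\le n-c-1 .$$
Since $\nabla^{c+1}$ vanishes on $\mathcal P_c$, the binomial series for the inverse of $(t+z\nabla)^{c+1}$ terminates:
$$t^{2c+1}P=\sum_{j=0}^c\binom{c+j}{j}(-z)^jt^{c-j}\nabla^jW. \tag{A3}$$
If $2c<n$, all of $w_0,\dots,w_c$ are $O(\eta)$. Evaluating (A3) at zero and using $P(0)\ge1/e$ gives $t^{2c+1}=O(\eta)$. As $|\delta|\le nt$, this proves (a).

If $2c\le n$, then $w_0,\dots,w_{c-1}$ are $O(\eta)$. Equation (A3) and its first difference give
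$$t^{2c+1}P(0)=\binom{2c}{c}(-z)^cw_c+O(t\eta),$$
$$t^{2c+1}\nabla P(0)=\frac12\binom{2c}{c}(-z)^{c-1}t\,w_c+O(t^2\eta).$$
Eliminating $w_c$ yields
$$t^{2c+1}\{tP(0)+2z\nabla P(0)\}=O(t^2\eta).$$
For an ordered tuple, $\nabla P(0)\ge0$. Thus $t^{2c}=O(\eta)$, which proves (b).

*Part (c).* The integral $\int e^{-Sy}d\nu_h$ is nonincreasing in $h$. Hence $b_0(k)\le P_{-S}(k)/P_{-S}(0)\le1$, and the same holds for $Q_{-S}$. For $k\le n-c$ we have $b_0(k)>0$. Comparing (A2) at $k$ and at $0$ gives $S|\delta_k|\le C$.

*Part (d).* All $b_h(c)$ are positive. For each $s$, there is therefore a probability vector $x$ such that
$$\frac{P_s(k)}{P_s(c)}=\sum_hx_h\frac{b_h(k)}{b_h(c)}\quad\text{for all }k. \tag{A4}$$
Let $x'$ be the corresponding vector for $Q_s$. The ratios
$$\rho_h=\frac{b_h(c+1)}{b_h(c)}=\frac{(c+1)(n-2c+h)}{(c+1-h)(n-c)}$$
are positive and strictly increasing. Let $\Gamma$ be their smallest gap, and let $\bar\rho$ and $\bar\rho'$ be their means under $x$ and $x'$. By (A2),
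$$|s(\delta_{c+1}-\delta_c)+\log(\bar\rho/\bar\rho')|\le2\sqrt\eta\qquad(0<s\le S).$$
Taking $s=S$ gives $|\delta_{c+1}-\delta_c|\le C/S$. Now fix $s=S/M$, with $M$ a large constant. The same inequality then gives $|\bar\rho-\bar\rho'|\le\Gamma/4$.

Let $\rho_j$ be a ratio nearest to $\bar\rho$. Both means are at most $\rho_{j+1}-\Gamma/4$ if $j<c$, and at least $\rho_{j-1}+\Gamma/4$ if $j>0$. Consequently, both $x$ and $x'$ put mass at least $\Gamma/(4\rho_c)$ on each of the sets $\{h\le j\}$ and $\{h\ge j\}$.

If $j\le k\le n-c$, then $b_h(k)>0$ for all $h\le j$. If $n-c<k\le n-c+j$, then $b_h(k)>0$ for all $h\ge j$. At these $n-c+1$ values of $k$, the ratio (A4) and its analogue for $Q_s$ lie between positive constants. So (A2) gives $|\delta_k-\delta_c|\le C/S$ there.

Finally, (A1) with $\varphi(y)=y$ shows that $\delta$ is within $\eta$ of an element of $\mathcal P_c$. Since $n-c+1>c$, Lagrange interpolation extends the bound to every $k$. As $\delta_0=0$, part (d) follows.

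*Part (e).* Choose a constant $s_0>0$ such that $|P_s(x)-1|\le1/2$ and $|Q_s(x)-1|\le1/2$ for all $0<s\le s_0$ and all complex $|x|\le2n$. Then
$$\bar P_s(x):=\frac{P_s(x)}{P_s(0)}=\prod_{j=1}^c(1-\zeta_{sj}x),\qquad \bar Q_s(x):=\frac{Q_s(x)}{Q_s(0)}=\prod_{j=1}^c(1-\zeta'_{sj}x),$$
where the inverse roots $\zeta_{sj},\zeta'_{sj}$ have modulus at most $1/(2n)$ and may be zero. By (A2),
$$s\delta_k=\log\bar Q_s(k)-\log\bar P_s(k)+O(\eta). \tag{A5}$$
For $2s\le s_0$, the polynomials $\bar Q_s^2\bar P_{2s}$ and $\bar P_s^2\bar Q_{2s}$ therefore differ by $O(\eta)$ at $0,\dots,n$. Their degrees are at most $3c\le n$, so their coefficients differ by $O(\eta)$.

We use a theorem of Ostrowski (1966, Appendix A): if two monic polynomials of degree $D$ have their roots in the unit disc and coefficients within $\eta$ of each other, their roots can be paired within distance $C_D\eta^{1/D}$. Applied to the reversed polynomials, it pairs the $3c$ inverse roots of our two products within $C\eta^{1/(3c)}$.

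Fix $k$ and define
$$J_s(v)=\#\{j:\log|1-k\zeta'_{sj}|>v\}-\#\{j:\log|1-k\zeta_{sj}|>v\}.$$
The map $\zeta\mapsto\log|1-k\zeta|$ is Lipschitz on $|\zeta|\le1/(2n)$, so the pairing gives $\int|2J_s-J_{2s}|\le C\eta^{1/(3c)}$. With $s=2^{-c}s_0$, telescoping gives $\int|2^cJ_s-J_{s_0}|\le C\eta^{1/(3c)}$.

The function $J_s$ takes integer values, and $|J_{s_0}|\le c\le2^c-1$. Hence $|J_s|\le|2^cJ_s-J_{s_0}|$ pointwise. Since $\int J_s=\log\bar Q_s(k)-\log\bar P_s(k)$, part (e) follows from (A5). $\square$

### B.3 Proof of Theorem 2

**Sufficiency.** We first show that $F^{\theta,\nu}$ determines $\theta$. In the unrestricted model, this follows from Lemma 1(d).

In the monotone model, let $a_h$ be the lowest point of the support of $\nu_h$. Then $a_0\le\dots\le a_c$, so the lowest point of the support of $\mu_k$ is
$$\theta_k+a_{\max(0,\,k-n+c)} .$$
We argue by induction, starting from $\theta_0=0$ and $\nu_0=\mu_0$. Let $k\ge1$, and suppose $\nu_h$ is known for $h\le\min(k-1,c)$. Because $c<n$, the index $\max(0,k-n+c)$ lies in this range, so $\theta_k$ is determined. Translating $\mu_k$ by $-\theta_k$ then reveals $\sum_{h\le k}b_h(k)\nu_h$. If $k\le c$, this determines $\nu_k$, since $b_k(k)>0$.

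Let $\omega(\eta)$ be the supremum of $|\theta-\theta'|$ subject to $\|F^{\theta,\nu}-F^{\theta',\nu'}\|\le\eta$. The parameter space is compact in the weak topology, and $(\theta,\nu)\mapsto F^{\theta,\nu}$ is continuous. Uniqueness therefore implies $\omega(\eta)\to0$ as $\eta\to0$. By Theorem 1 and the definition of the estimator,
$$\|F^{\hat\theta,\hat\nu}-F^{\theta,\nu^*}\|\le2(\varepsilon+Z). \tag{A6}$$
For $\varepsilon=0$, we obtain $\mathbb E|\hat\tau-\tau|\le2\,\mathbb E\,\omega(2Z)$. This tends to zero uniformly, because $\omega\le2$ and $\mathbb EZ^2\le\sigma^2/N$.

**Necessity.** If $c=n$, let the unobserved network equal the observed one and let $Y_i=G_i$. This outcome arises from $\theta_k=k/n$ with $r_i=0$. It also arises from $\theta=0$ with $r_i(u)=u$. Both explanations are monotone.

If $2c\ge n$, split $\mathcal N_i^{\mathcal G}$ into nonempty sets $A_i$ and $A_i'$ of size at most $c$, and let
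$$Y_i=\frac1n\sum_{j\in A_i}T_j=G_i-\frac1n\sum_{j\in A'_i}T_j .$$
The first expression has $\theta=0$ and unobserved neighbors $A_i$. The second has $\theta_k=k/n$ and unobserved neighbors $A'_i$.

In each case, the data agree under every assignment, while the two values of $\tau$ differ by $g^H-g^L$. $\square$

### B.4 Proof of Theorem 3

By (1), (A6), and Theorem 1, it suffices to show that $|\delta|\le C\eta$ whenever $\kappa(\nu)\ge\kappa_0$, in the notation of Lemma 1.

Suppose instead that $\eta/|\delta|\to0$ along a sequence. Then $\eta\to0$, and $|\delta|\le\omega(\eta)\to0$. Pass to a subsequence on which $\nu\to\nu^\circ$ weakly and $\delta/|\delta|\to v$. Here $v_0=0$ and $|v|=1$. By continuity, $\kappa(\nu^\circ)\ge\kappa_0$.

For a polynomial $\varphi$, apply (A1) to $\varphi(y-\theta'_k)$. This gives
$$\sum_hb_h(k)\int\varphi(y+\delta_k)\,d\nu_h(y)=\sum_hb_h(k)\int\varphi\,d\nu'_h+O(\eta).$$
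By Taylor's theorem, $k\mapsto\delta_k\sum_hb_h(k)\int\varphi'd\nu_h$ is within $O(\eta+|\delta|^2)$ of $\mathcal P_c$. Dividing by $|\delta|$ and taking limits shows that
$$k\mapsto v_k\sum_hb_h(k)\int\varphi'\,d\nu^\circ_h$$
belongs to $\mathcal P_c$.

The measures $\nu_h^\circ$ are linearly independent and compactly supported, so the vectors $(\int\varphi'd\nu_h^\circ)_h$ fill $\mathbb R^{c+1}$. Thus $v\mathcal P_c\subseteq\mathcal P_c$, and in particular $v\in\mathcal P_c$. If $v$ had degree $j\ge1$, then $v_kk^{c+1-j}$ would have degree $c+1\le n$ and could not belong to $\mathcal P_c$. So $v$ is constant, which contradicts $v_0=0$ and $|v|=1$. $\square$

### B.5 Proof of Theorems 4 and 5: Upper Bounds

Let $X=2(\varepsilon+Z)$, so that $\mathbb EX\le C\eta_N$. Jensen's inequality gives $\mathbb EX^a\le C\eta_N^a$ for $0<a\le1$. Markov's inequality gives $\Pr(X>\sqrt{\eta_N})\le C\sqrt{\eta_N}$, and hence
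$$\mathbb E\min\{1,\Lambda(X)\}\le\Lambda(\sqrt{\eta_N})+C\sqrt{\eta_N}\le C\Lambda(\eta_N).$$
Combine these bounds with (1), (A6), and Lemma 1. Theorem 4 uses parts (a), (b), and (c), the last with $\delta_k=k\delta_1$. Theorem 5 uses parts (e), (d), and (c). The bounds of order one are immediate.

Every $\theta'\in\mathcal C$ satisfies (A6) for some $\nu'$, with the right side replaced by $2\varepsilon+Z+\sigma/\sqrt{\alpha N}$. The same arguments therefore bound the expected length of the confidence interval. $\square$

### B.6 Proof of Theorems 4 and 5: Lower Bounds

The bounds of order one follow from Theorem 2. For the others, we use Le Cam's two-point method. Below, $a$ and $a'$ denote small positive constants.

#### B.6.1 Random populations

Given $(\theta,\nu)$, generate the units independently as follows. Let $\mathcal N_i^{\mathcal U}$ be a uniform $c$-subset of $\mathcal N_i^{\mathcal G}$. Let $r_i(h/c)=F_{\nu_h}^{-1}(V_i)$, where $V_i$ is an independent uniform variable. Set $e_i=0$, and use the same potential outcomes for both values of the unit's own treatment. If $\nu$ is ordered, Assumption 3 holds. Given any assignment, the outcomes are independent, and $Y_i$ has distribution function $F^{\theta,\nu}_{K_i}$. This is why the argument applies to every design.

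Consider two random populations and two numbers $\tau_0,\tau_1$, and let $D=|\tau_1-\tau_0|$. Suppose that

- their data distributions are within $1/2$ in total variation, and
- with probability at least $0.9$, population $j$ satisfies the model and has $|\tau-\tau_j|\le D/4$.

For any estimator, the event $|\hat\tau-\tau_j|\ge D/2$ has probability at least $1/4$ under population $j$, for some $j$. With probability at least $0.15$, that population satisfies the model and $|\hat\tau-\tau|\ge D/4$. Hence
$$R_N\ge D/27. \tag{A7}$$

#### B.6.2 Polynomial rates

Let $\ell=2c+1$ in the unrestricted model and $\ell=2c$ in the monotone model. We need polynomials $q_0,q_1$ of degree at most $c$ with
$$q_0(0)=q_1(0)=1,\qquad e^xq_1(x)-q_0(x)=O(x^\ell). \tag{A8}$$
The Padé approximant to $e^x$ with numerator degree $i$ and denominator degree $j$ has error $O(x^{i+j+1})$ and denominator $1-\frac{j}{i+j}x+\cdots$ (Baker and Graves-Morris 1996). In the unrestricted model, take the numerator and denominator for degrees $(c,c)$.

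In the monotone model, the pairs for degrees $(c,c)$ and $(c,c-1)$ both satisfy (A8), and they have different values of $q_1'(0)$. Take the affine combination with $q_1'(0)=1$. Then $q_0'(0)=2$.

Let $f$ be the density proportional to $(1-4y^2)_+^{2\ell}$, and write $x=(1/2-|y|)_+$. Then $f\asymp x^{2\ell}$, and $|f^{(i)}|\le Cx^{2\ell-i}$ for $i\le\ell$. Let $0<\beta\le1/(2n)$, and let $\partial$ denote differentiation in $y$. Expanding in the basis $b_h$ defines functions $f_{jh}$, each with integral one, by
$$q_j(-\beta k\partial)f=\sum_hb_h(k)f_{jh},\qquad f_{jh}=f-\beta q_j'(0)\frac{nh}{c}f'+\sum_{i=2}^ca_{jhi}\,\beta^if^{(i)} .$$
The coefficients $a_{jhi}$ do not depend on $\beta$.

For $1\le i\le c$ and any $a>0$, Young's inequality gives $\beta^ix^{2\ell-i}\le ax^{2\ell}+C_a\beta^{2\ell}$. Hence $f_{jh}\ge f/2-C\beta^{2\ell}$. In the monotone model, $q_j'(0)>0$ similarly gives
$$\int_{-\infty}^y(f_{jh}-f_{j,h+1})\ge-C\beta^{2\ell}\,\mathbf 1\{|y|\le1/2\}.$$

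To remove these small violations, let $\chi_h(y)=1/2+hy/(4c)$ on $[-1,1]$. These densities are at least $1/4$, and consecutive distribution functions differ by $(1-y^2)/(8c)$. For a large constant $A$, let $\nu_{jh}$ have density
$$\frac{f_{jh}+A\beta^{2\ell}\chi_h}{1+A\beta^{2\ell}} .$$
This density is at least $a(x+\beta)^{2\ell}$ on $[-1,1]$. In the monotone model, both tuples are ordered.

Population 0 uses $(\nu_{0h})_h$ and $\theta=0$. Population 1 uses $(\nu_{1h})_h$ and $\theta_k=\beta k$. In the Taylor expansion of
$$[q_1(-\beta k\partial)f](y-\beta k)-[q_0(-\beta k\partial)f](y),$$
all terms of order below $\ell$ cancel by (A8). The remainder is at most $C\beta^\ell\sup_{|y'-y|\le n\beta}|f^{(\ell)}(y')|$. Including the terms from $\chi_h$, the two outcome densities at exposure $k$ differ by at most $C\beta^\ell(x+\beta)^\ell$. Their mass outside $[-1,1]$ is $O(\beta^{2\ell})$. Their squared Hellinger distance is therefore at most $C\beta^{2\ell}$, and their total variation distance is at most $C\beta^\ell$.

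Squared Hellinger distance is subadditive over independent outcomes. Taking $\beta=aN^{-1/(2\ell)}$ and applying (A7) gives $R_N\ge a'N^{-1/(2\ell)}$.

For $\varepsilon>0$, take instead $\beta=a\varepsilon^{1/\ell}$. For each $k$, a maximal coupling gives a Markov kernel that turns the outcome law of population 0 into that of population 1. It moves a draw with probability at most $C\beta^\ell$. In population 0, apply this kernel independently to each $Y_i(d,k/n,h/c)$ with $b_h(k)>0$, and record the change in $e_i$. As before, use the result for both values of the unit's own treatment. The two data distributions are now equal.

Each potential outcome changes by at most 4, and it changes with probability at most $C\beta^\ell/b_h(k)$. By Markov's inequality, with probability at least $0.9$,
$$\frac1N\sum_i\max|e_i|\le C\beta^\ell\le\min(\varepsilon,\beta/8).$$
The last step uses $\ell\ge2$ and a small $a$. Thus (A7) gives $R_N\ge a'\varepsilon^{1/\ell}$. Together, the two bounds show that $R_N$ is at least a constant multiple of $\eta_N^{1/\ell}$.

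#### B.6.3 Logarithmic rates

Suppose there are real Laurent polynomials $L_{jh}$ with $L_{jh}(1)=1$, and integers $v_k$ with $v_0=0$ and $v_{k^H}\ne v_{k^L}$, such that
$$\sum_hb_h(k)L_{0h}(z)=z^{v_k}\sum_hb_h(k)L_{1h}(z),\qquad k=0,\dots,n. \tag{A9}$$
In the monotone model, suppose also that $L'_{jh}(1)$ is strictly increasing in $h$. We first show that this implies $R_N\ge a\Lambda(\eta_N)$.

Let $\Phi(z)\propto\sum_{i\in\mathbb Z}\varrho^{|i|}z^i$ be the generating function of a two-sided geometric law. Let $L$ be a fixed Laurent polynomial with $L(1)>0$. As $\varrho\uparrow1$, the ratio of each coefficient of $L\Phi$ to the corresponding coefficient of $\Phi$ tends uniformly to $L(1)$.

We can therefore fix $\varrho<1$ so that every $L_{jh}\Phi$ is a probability generating function. In the monotone model, we can also make the laws ordered. Indeed, the difference of consecutive distribution functions has generating function
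$$\frac{L_{j,h+1}(z)-L_{jh}(z)}{z-1}\,\Phi(z),$$
and the first factor is a Laurent polynomial that is positive at $z=1$.

Scale these laws by $\beta$. Build population 0 with $\theta=0$ and population 1 with $\theta_k=\beta v_k$, as in B.6.1. By (A9), their data distributions are equal. Now clip each $r_i$ to $[-1,1]$ and put the excess into $e_i$. This preserves both the outcomes and monotonicity. Both $\Pr(e_i\not\equiv0)$ and $\mathbb E\max|e_i|$ are at most $C\varrho^{1/\beta}$.

Take $\beta=a\Lambda(\eta_N)$, with $a$ so small that $|\theta_k|\le1$ and $C\varrho^{1/\beta}\le\min(\eta_N^2,\beta)/80$. There are two cases.

- If $\varepsilon\le N^{-1/2}$, then $\eta_N^2\le4/N$. With probability at least $0.9$, nothing is clipped.
- If $\varepsilon>N^{-1/2}$, then $\eta_N^2\le4\varepsilon$. By Markov's inequality, $N^{-1}\sum_i\max|e_i|\le\min(\varepsilon,\beta/8)$ with probability at least $0.9$.

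In both cases, (A7) gives $R_N\ge\beta/27$. It remains to construct solutions of (A9).

*Monotone model with $n/2<c<n$.* For $0\le i\le c$, let $M_{ih}(z)$ be the generating function of the number of treated members in a uniform $i$-subset of $c$ people, of whom $h$ are treated. Then $M'_{ih}(1)=ih/c$. Also, $\sum_hb_h(k)M_{ih}$ is the corresponding generating function for a uniform $i$-subset of $n$ people, of whom $k$ are treated. Passing to the complementary subset gives
$$\sum_hb_h(k)M_{ih}(z)=z^k\sum_hb_h(k)M_{n-i,h}(1/z),\qquad n-c\le i\le c .$$
Since $n<2c$, both $i=c$ and $i=c-1$ are allowed. With $w=2n-c+1$, set
$$L_{0h}(z)=wM_{ch}(z)+(1-w)M_{c-1,h}(z),$$
$$L_{1h}(z)=wM_{n-c,h}(1/z)+(1-w)M_{n-c+1,h}(1/z).$$
Then (A9) holds with $v_k=k$. The derivatives $L'_{0h}(1)=2nh/c$ and $L'_{1h}(1)=nh/c$ are strictly increasing in $h$. Both curves are linear, so this proves the logarithmic lower bounds in Theorem 4 and in part 3 of Theorem 5.

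*Unrestricted model with $n=5$ and $c=2$.* Here $b_1(k)=k(5-k)/10$. Set $L_{j0}=L_{j2}=1$ and
$$L_{01}(z)=\frac{5z^2+5z-4}{6},\qquad L_{11}(z)=L_{01}(1/z),\qquad v=(0,2,3,3,2,0).$$
Both sides of (A9) equal $1$ for $k\in\{0,5\}$, equal $(1+z+z^2)/3$ for $k\in\{1,4\}$, and equal $(z+z^2)/2$ for $k\in\{2,3\}$. Since $v_{k^H}\ne v_{k^L}$ whenever $k^H+k^L\ne5$, this proves the lower bound in part 2 of Theorem 5. $\square$
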